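# Adjacent-category autoregressions with site effects: failure of identification and efficient inference from very short series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adjacent-category autoregressive model when $N$ independent sites are followed for $T$ periods from a known initial state. The sites share their dynamics, and each has its own unknown level. In logit models with finitely many lags, such fixed effects can be eliminated with a fixed $T$. We show that latent feedback destroys this property. For almost every parameter and every $T$, no moment condition is free of the site effect, and with a common covariate path no coefficient is identified. The failure is nevertheless doubly exponentially small: the identified set has radius between $\exp(-e^{CT})$ and $\exp(-e^{cT})$. The length of series needed for inference is of order $\log\log N$. If $T\le c\log\log N$, no estimator is uniformly $\sqrt N$-consistent. If $T/\log\log N\to\infty$, we construct an estimator that is asymptotically Gaussian, has no asymptotic bias and attains the Cramér–Rao bound. The results hold for any number of categories, with or without covariates.

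## 1 Introduction

Ordinal scores are cheap to collect, so surveys often cover many locations for a limited number of years. A parsimonious way to give such series a memory is to let the log-odds depend on their own past as well as on the last observation. This latent feedback appears in models of brand choice (Guadagni and Little, 1983) and of recessions (Kauppi and Saikkonen, 2008). Its theory for one long series is well developed (Fokianos and Truquet, 2019; Truquet, 2020).

Osse, Debaly, Marchand and Montoro Girona (2023) introduced the adjacent-category autoregressive (ACAR) model of this type to relate forest defoliation to climate. They fitted two sites separately and compared the fits. As sources of further evidence, they pointed to about 120 reconstructed sites and to shorter records of direct observations.

Pooling short records raises a classical difficulty. A stand may be defoliated year after year because damage accumulates, or because the stand is susceptible. Separating these explanations requires one parameter per site, and estimating those parameters biases the others (Neyman and Scott, 1948). The known exact remedies for dynamic logit models use a finite number of lags.

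In this paper, we determine how long the series must be when there is latent feedback. Proposition 1 shows that no finite length identifies the model, and that the ambiguity decreases doubly exponentially. Proposition 2, our main result, shows that order $\log\log N$ periods are necessary and sufficient for estimation at the parametric rate. Any larger order gives full efficiency. Section 3 relates these results to earlier work, and all proofs are in the Appendix.

## 2 Materials and methods

**Notations and conventions.** We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector and $\Rightarrow$ for convergence in distribution. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They depend only on the quantities $K,P,\Theta,M,\kappa,T_0$ introduced below. The same applies to the constants in $O(\cdot)$.

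### 2.1 General formulation

Consider one site, with responses $Y_t\in\{0,\dots,K\}$, $K\ge1$. Put $Y_{k,t}=\mathbb 1\{Y_t=k\}$, $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$ and $\pi_{k,t}=\mathbb P(Y_t=k\mid\mathcal F_{t-1})$. For $1\le j\le K$ and $1\le t\le T$, the model is

$$
\log\frac{\pi_{j,t}}{\pi_{j-1,t}}=a+\eta_{j,t},\qquad
\eta_{j,t}=\omega_j+\gamma^\top x_{t-1}+\alpha_{Y_{t-1}}+\beta_j\eta_{j,t-1}. \tag{1}
$$

The site effect $a$ lies in $\mathcal A=[-M,M]$. We normalize $\alpha_0=\omega_1=0$ and start the recursion at its resting value $\eta_{j,0}=\omega_j/(1-\beta_j)$. The common parameter is

$$
\theta=(\omega_2,\dots,\omega_K,\gamma,\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_K)\in\Theta\subset\mathbb R^p,\qquad p=3K+P-1.
$$

The *design* of the site consists of the initial observation $Y_0=y_0$ and the covariates $x_0,x_1,\dots\in\mathbb R^P$, where $P\ge0$. It is treated as deterministic, which amounts to conditioning on strictly exogenous covariates. We write $\vartheta=(\theta,a)$, and $\mathbb P_\vartheta$ for the law of $(Y_1,\dots,Y_T)$.

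Two assumptions hold throughout.

**PAR.** The set $\Theta$ is a product of compact intervals of positive length. On $\Theta$, $|\beta_j|<1$ for all $j$, and $\alpha_{k_*}\ne0$ for some fixed $k_*$.

**DES.** For all $t$, $|x_t|\le M$. For some $\kappa>0$ and all $T\ge T_0$, $v\in\mathbb R^P$ and $b\in\mathbb R$,
$$\sum_{t=0}^{T-1}(v^\top x_t+b)^2\ge\kappa T(|v|^2+b^2).$$

The impossibility results also require the recursion to receive an initial impulse.

**INI.** Either $y_0\neq0$ or $|x_0|\ge\kappa$.

For example, INI holds for a record that begins in the first year of an outbreak.

**Polynomial form.** With $u=e^a$ and $\lambda_{k,t}=\sum_{j=1}^k\eta_{j,t}$,

$$
\pi_{k,t}=\frac{e^{\lambda_{k,t}}u^k}{L_t(u)},\qquad L_t(u)=\sum_{k=0}^Ke^{\lambda_{k,t}}u^k. \tag{2}
$$

Without feedback, at most $(K+1)T$ different polynomials $L_t$ occur. The $(K+1)^T$ path probabilities then satisfy many linear relations as functions of $a$. With feedback, each history typically has its own polynomial.

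### 2.2 Identification

Suppose that a population of sites shares one design and that its effects have a distribution $G$ on $\mathcal A$. The observable law is $Q_{\theta,G}=\int\mathbb P_{\theta,a}\,G(da)$. The identified set is

$$
\Theta_T(\theta_0,G)=\{\theta\in\Theta:\ Q_{\theta,G'}=Q_{\theta_0,G}\text{ for some distribution }G'\text{ on }\mathcal A\}.
$$

**Proposition 1.**

1. *For $T\ge C$, every $\theta_0\in\Theta$ and every $G$,*
$$\Theta_T(\theta_0,G)\subset\{\theta:|\theta-\theta_0|\le\exp(-e^{cT})\}.$$
2. *Assume INI. For Lebesgue-almost every $\theta_0\in\Theta$, the following holds. For each $T\geq 1$, the only function $f$ such that $\mathbb E_{\theta_0,a}f(Y_1,\dots,Y_T)=0$ for all $a\in\mathcal A$ is $f=0$. If $G$ has a density bounded away from zero on $\mathcal A$, there is a constant $C'$, not depending on $T$, such that*
$$\Theta_T(\theta_0,G)\supset\{\theta:|\theta-\theta_0|\le\exp(-e^{C'T})\}\qquad\text{for all }T\ge1.$$

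**On assumption INI.** It cannot be removed from the second point. If $K=1$, $P=0$ and $y_0=0$, the probabilities of the initial strings satisfy $\mathbb P(10)=\mathbb P(010)+e^{-\alpha_1}\mathbb P(011)$ for every $a$. This relation identifies $\alpha_1$.

### 2.3 Statistical inference

We now observe $N$ independent sites with common parameter $\theta_0$ and arbitrary effects $a_1,\dots,a_N\in\mathcal A$. Their designs may differ, and satisfy DES with the same constants.

For one site, let $\ell(\vartheta)=\sum_{t=1}^T\log\pi_{Y_t,t}$ and $J(\vartheta)=\mathbb E_\vartheta\nabla\ell\,\nabla\ell^\top$. The information on $\theta$ when $a$ is unknown is

$$
I(\vartheta)=J_{\theta\theta}-J_{\theta a}J_{aa}^{-1}J_{a\theta}.
$$

Set $\mathcal I=\sum_{i=1}^NI_i(\theta_0,a_i)$. Then $\mathcal I^{-1}$ is the Cramér–Rao bound for $\theta$ in the model with parameters $(\theta,a_1,\dots,a_N)$. The estimator $\hat\theta$ and the matrix $\hat{\mathcal I}$ below are defined in Section 2.4.

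**Proposition 2.** *Let $N\to\infty$ with $T=T_N\le N$. The designs, the effects and $\theta_0\in\Theta$ may vary with $N$.*

1. *If $T\ge C\log\log N$, then $\hat\theta-\theta_0=O_{\mathbb P}((NT)^{-1/2})$.*
2. *If $T/\log\log N\to\infty$, then*
$$\mathcal I^{1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\mathrm{Id}_p),$$
*and $\mathcal I$ can be replaced by $\hat{\mathcal I}$.*
3. *Assume INI at every site and $T\le c\log\log N$. For every ball $\mathcal V\subset\Theta$,*
$$
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{\theta\in\mathcal V,\ a_1,\dots,a_N\in\mathcal A}\mathbb P\big(|\check\theta-\theta|\ge r_N\big)\ge\frac12,\qquad r_N=\frac{(\log N)^{1/4}}{\sqrt N},
$$
*where the infimum is over all estimators. If the sites share one design, the same holds with $r_N=\exp(-\sqrt{\log N})$.*

For sites exposed to the same climate, the best accuracy thus passes from slower than every power of $N$ to full efficiency as $T$ crosses the scale $\log\log N$.

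**Comparison of two regions.** Suppose that two independent groups of sites satisfy the conditions of the second point. If their parameters are equal, it follows that

$$
(\hat\theta^{(1)}-\hat\theta^{(2)})^\top\big(\hat{\mathcal I}_1^{-1}+\hat{\mathcal I}_2^{-1}\big)^{-1}(\hat\theta^{(1)}-\hat\theta^{(2)})\Rightarrow\chi^2_p .
$$

This compares the dynamics of two regions while allowing their sites to differ in susceptibility.

### 2.4 Construction of the estimator

The main tool is a statistic that behaves like the efficient score but does not involve the unknown effect.

**Proposition 3.** *Let $0<\epsilon\le c$ and $\epsilon^4T\ge1$, and put $\tau=\exp(-e^{c\epsilon^3T})$. For each design and each trial value $\theta\in\Theta$, there are statistics $\psi(\theta)\in\mathbb R^p$ and $\tilde I(\theta)\succeq cT\,\mathrm{Id}_p$ with the following property. Under any $\vartheta_0=(\theta_0,a)\in\Theta\times\mathcal A$, with $\delta=|\theta-\theta_0|$,*

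$$
\big|\mathbb E\psi(\theta)-I(\vartheta_0)(\theta_0-\theta)\big|\le CT\{(\epsilon+\delta)\delta+\tau\}, \tag{3}
$$

$$
\|\psi(\theta)-S\|_2\le C(\sqrt{\epsilon T}+T\delta),\qquad
\mathbb E|\tilde I(\theta)-I(\vartheta_0)|\le CT(\epsilon+\delta). \tag{4}
$$

*Here $S=S(\vartheta_0)$ is a sum of at most $T$ martingale differences bounded by $C$, and its covariance matrix is $I(\vartheta_0)+O(\epsilon T)$.*

**Idea of the construction.** The adjacent-category residuals $Y_{j,t}-ue^{\eta_{j,t}}Y_{j-1,t}$ are centred and affine in $u$. After division by $u-\zeta$, they are affine in $w=1/(u-\zeta)$. It is therefore enough to estimate $w$ almost without bias, for a single complex number $\zeta$ of our choice.

The last $n$ observations give exactly unbiased estimators of $1/(u-z)$ for the roots $z$ of all the polynomials $L_T$ that can still be reached. These roots depend on the earlier history, but feedback makes them exponentially numerous. Interpolating between them gives a bias of $\exp(-e^{cn})$. A further block of observations then reduces the variance.

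**The estimator.** Take $\epsilon=(T^{-1}\log\log N)^{1/4}$. For a group $\mathcal G$ of sites, define the scoring step

$$
U_{\mathcal G}(\theta)=\theta+\Big(\sum_{i\in\mathcal G}\tilde I_i(\theta)\Big)^{-1}\sum_{i\in\mathcal G}\psi_i(\theta).
$$

Let $k_0$ be a sufficiently large fixed integer, and let $k_1$ be the largest integer with $2^{k_1+1}\le\epsilon N$.

1. Let $\theta^{[k_0]}$ be the $\theta$-component of a maximum likelihood estimator from site 1 alone.
2. For $k_0<k\le k_1$, let $\theta^{[k]}$ be the projection on $\Theta$ of $U_{\mathcal G_k}(\theta^{[k-1]})$, where $\mathcal G_k=\{i:2^k\le i<2^{k+1}\}$.
3. With $\mathcal G_*=\{i:2^{k_1+1}\le i\le N\}$, set $\hat\theta=U_{\mathcal G_*}(\theta^{[k_1]})$ and $\hat{\mathcal I}=\sum_{i\in\mathcal G_*}\tilde I_i(\theta^{[k_1]})$.

## 3 Existing results for panels with fixed effects

For fixed $T$, Honoré and Kyriazidou (2000) identified dynamic logit models by matching covariates. Moment conditions free of the effect, in the sense of Bonhomme (2012), were then obtained by Kitazawa (2022), Honoré and Weidner (2025) and Dano (2023). Ordered and multinomial responses are treated by Honoré, Muris and Weidner (2021) and Dano, Honoré and Weidner (2026). These models have finitely many lags. For a binary index that may depend on the whole history, Dano, Honoré and Weidner (2025) give a sufficient counting condition for such moments to exist.

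When identification fails, Honoré and Tamer (2006) observed numerically that identified sets can be very small. Chernozhukov et al. (2013) proved exponential shrinkage of bounds on average effects.

For growing $T$, bias corrections of any fixed order require $T$ to grow as a power of $N$ (Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015). Dhaene and Weidner (2023) iterate such corrections, and Beyhum et al. (2026) study a correction of infinite order, mainly for average effects. Even an exponentially small bias is negligible against $N^{-1/2}$ only when $T$ is at least of order $\log N$.

**Our contribution.** We show that the fixed-$T$ theory does not extend to latent feedback, and we find the order of $T$ that replaces it. To our knowledge, neither the impossibility results nor the doubly exponential correction was known for these models, even for binary responses.

Several ingredients come from earlier work. Transformations that make a logit model linear in $e^a$ appear in Kitazawa (2022). Dano (2023) uses partial fractions to estimate transition probabilities without bias, which is the idea behind Step 1 of Lemma 3. The passage from linearly independent path probabilities to non-identification follows Chamberlain (2010) and Bonhomme, Dano and Graham (2023). Lemma 1 uses the coupling of Bressaud, Fernández and Galves (1999), as does Truquet (2020). Scoring steps with sample splitting and the two-point lower bound are classical.

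## 4 Discussion and perspectives

Latent feedback produces exponentially many distinct states. This prevents exact elimination of the site effect, and it also supplies the interpolation points for an almost exact elimination.

The positive results assume a known initial state, one scalar effect per site and independent sites. The lower bounds of Proposition 2 remain valid in any larger model, including models with unknown initial states or one effect per category. We have not proved that $\log\log N$ periods suffice in those models, or when each series starts from its stationary distribution.

Our results concern orders of magnitude. The constants deteriorate as some $|\beta_j|$ approaches one, and we make no claim about the performance of $\hat\theta$ at a given sample size. It also remains open whether the transition occurs at a single value of $T/\log\log N$.

## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

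Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14.

Bressaud, X., Fernández, R. and Galves, A. (1999). Decay of correlations for non Hölderian dynamics. A coupling approach. *Electronic Journal of Probability* 4.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Dano, K., Honoré, B. E. and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

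Dano, K., Honoré, B. E. and Weidner, M. (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Fokianos, K. and Truquet, L. (2019). On categorical time series models with covariates. *Stochastic Processes and their Applications* 129.

Guadagni, P. M. and Little, J. D. C. (1983). A logit model of brand choice calibrated on scanner data. *Marketing Science* 2.

Hahn, J. and Kuersteiner, G. (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. *Econometric Theory* 27.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68.

Honoré, B. E., Muris, C. and Weidner, M. (2021). Dynamic ordered panel logit models. arXiv:2107.03253.

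Honoré, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica* 74.

Honoré, B. E. and Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. *Review of Economic Studies*; arXiv:2005.05942.

Kauppi, H. and Saikkonen, P. (2008). Predicting U.S. recessions with dynamic binary response models. *Review of Economics and Statistics* 90.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. *Journal of Econometrics* 229.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Osse, O. J. F., Debaly, Z. M., Marchand, P. and Montoro Girona, M. (2023). Adjacent-category models for ordinal time series and their application to climate-dependent spruce budworm defoliation dynamics. arXiv:2309.04688.

Truquet, L. (2020). Coupling and perturbation techniques for categorical time series. *Bernoulli* 26.

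## Appendix

### Preliminary bounds

Solving the recursion in (1) gives

$$
\eta_{j,t}=\frac{\omega_j}{1-\beta_j}+\sum_{r=0}^{t-1}\beta_j^r\big(\gamma^\top x_{t-1-r}+\alpha_{Y_{t-1-r}}\big). \tag{5}
$$

Fix $\bar\rho<1$ larger than every $|\beta_j|$ on $\Theta$. The vector $\eta_t$ and its first two derivatives in $\theta$ are bounded by $C$. Changing $Y_s$, $s<t$, changes them by at most $C\bar\rho^{\,t-s}$. In particular, $\pi_{k,t}\ge c$.

A function of $(Y_1,\dots,Y_T)$ has *bounded differences* if changing one coordinate changes it by at most $C$. This holds for every sum over $t$ of uniformly bounded and uniformly Lipschitz functions of $(Y_t,\eta_t,\nabla\eta_t)$.

**Lemma 1.** *If $F$ has bounded differences, then $\mathrm{Var}_\vartheta F\le CT$ and $|\mathbb E_\vartheta F-\mathbb E_{\vartheta'}F|\le CT|\vartheta-\vartheta'|$.*

*Proof.* Take two histories of length $t$ that differ only at time $t$, and continue them by maximal coupling at each step. If their last $r\geq0$ values agree, the next values agree with probability at least $\max(c,1-C\bar\rho^{\,r})$. The product of these bounds over $r\geq0$ is positive. Each disagreement is therefore the last with conditional probability at least $c$, and the expected number of disagreements is at most $C$.

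It follows that $|\mathbb E(F\mid\mathcal F_t)-\mathbb E(F\mid\mathcal F_{t-1})|\le C$, which gives the variance bound. The second bound follows from $\nabla_\vartheta\mathbb E_\vartheta F=\mathrm{Cov}_\vartheta(F,\nabla\ell)$ and the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *For every $T$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb P_\vartheta,\mathbb P_{\vartheta'})\le CT|\vartheta-\vartheta'|^2$. For $T\ge C$:*

1. *$\mathrm{KL}(\mathbb P_\vartheta,\mathbb P_{\vartheta'})\ge cT|\vartheta-\vartheta'|^2$.*
2. *The matrices $J/T$ and $I/T$ have eigenvalues in $[c,C]$ and are $C$-Lipschitz in $\vartheta$.*

*Moreover, the one-site maximum likelihood estimator over $\Theta\times\mathcal A$ is consistent as $T\to\infty$, uniformly in $\vartheta$ and in the design.*

*Proof.* Put $D_{j,t}=a+\eta_{j,t}(\theta)-a'-\eta_{j,t}(\theta')$. The log-odds are bounded, so the divergence lies between two constant multiples of $\Sigma=\sum_{j,t}\mathbb E_\vartheta D_{j,t}^2$. This proves the upper bound.

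For $t\ge3$, $D_{j,t}$ is the sum of an $\mathcal F_{t-3}$-measurable term and

$$
\alpha_{Y_{t-1}}-\alpha'_{Y_{t-1}}+\beta_j\alpha_{Y_{t-2}}-\beta_j'\alpha'_{Y_{t-2}}.
$$

Every value of $(Y_{t-2},Y_{t-1})$ has conditional probability at least $c$. Comparing $(0,0)$ with $(0,k)$ and with $(k_*,0)$, and using $|\alpha_{k_*}|\ge c$, we obtain

$$T(|\alpha-\alpha'|^2+|\beta-\beta'|^2)\le C\Sigma.$$

Next, put $b_j=(1-\beta_j)(a-a')+\omega_j-\omega_j'$. For $t\ge2$,

$$
D_{j,t}-\beta_jD_{j,t-1}=b_j+(\gamma-\gamma')^\top x_{t-1}+O(|\alpha-\alpha'|+|\beta-\beta'|).
$$

For $T\geq C$, DES gives $T(b_j^2+|\gamma-\gamma'|^2)\le C\Sigma$. Since $\omega_1=0$, the case $j=1$ controls $a-a'$. The other cases then control $\omega-\omega'$. This proves point 1.

Letting $\vartheta'\to\vartheta$ bounds the eigenvalues of $J/T$, and hence those of its Schur complement $I/T$. The matrix $J$ is the expected sum of the conditional covariances of the score increments. That sum has bounded differences and is $CT$-Lipschitz in $\vartheta$, so Lemma 1 completes point 2.

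Finally, $\ell/T$ is $C$-Lipschitz and has variance at most $C/T$ at each point. A finite net shows that $\sup|\ell-\mathbb E\ell|/T\to0$ in probability, uniformly. Consistency follows from point 1. ∎

### Estimating a function of the site effect

Let $\mathcal Z$ be the set of all roots of the polynomials in (2) as $\eta_t$ ranges over a fixed closed ball containing its possible values. It is compact and does not meet $[0,\infty)$. Write $r_0>0$ for the distance between these two sets.

**Lemma 3.** *Let $C\le n\le T$. For every $\theta\in\Theta$ and every design, there are a non-random $\zeta\in\mathcal Z$ and a complex statistic $\phi$, with $|\phi|\le e^{Cn}$, such that for all $a$,*

$$
\Big|\mathbb E_{\theta,a}(\phi\mid\mathcal F_{T-n})-\frac1{u-\zeta}\Big|\le\exp(-e^{cn}),\qquad u=e^a .
$$

*Proof.* **Step 1: exactly unbiased estimators.** Fix a path $y=(y_1,\dots,y_T)$, with associated polynomials $L_t$, and let $z$ be a root of $L_T$. For $T-n\le t\le T$, put

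$$
\Phi_t(u)=\prod_{s=T-n+1}^{t}\frac{(u/z)^{y_s}L_s(z)}{L_s(u)}.
$$

Then $\Phi_{T-n}=1$ and $\Phi_T=0$. By telescoping,

$$
\frac1{u-z}=\sum_{t=T-n+1}^T\Phi_{t-1}(u)\frac{\Psi_t(u)}{L_t(u)},\qquad
\Psi_t(u)=\frac{L_t(u)-(u/z)^{y_t}L_t(z)}{u-z}.
$$

Each $\Psi_t$ is a polynomial of degree less than $K$ with bounded coefficients.

Condition on the history $(y_1,\dots,y_{T-n})$. By (2), $\Phi_{t-1}(u)u^k/L_t(u)$ is a multiple of the conditional probability that the series continues with $(y_{T-n+1},\dots,y_{t-1},k)$. The multiplier does not depend on $u$ and has modulus at most $e^{Cn}$. Replacing these probabilities by indicators gives a statistic that is bounded by $e^{Cn}$ and has conditional mean exactly $1/(u-z)$.

**Step 2: many separated roots.** Let $\rho=\max_j|\beta_j|$. If $\rho=0$, then $L_T$ depends only on $y_{T-1}$, and Step 1 proves the lemma. Assume now that $\rho>0$.

Fix an integer $q$ with $\bar\rho^{\,q}\le1/3$, and set

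$$
r=\Big\lfloor\frac{n-1}{3qK}\Big\rfloor,\qquad\Delta=\rho^{2qr}.
$$

Consider the $2^r$ paths with $y_{T-1-qi}\in\{0,k_*\}$ for $0\le i<r$ and all other coordinates among $y_1,\dots,y_T$ equal to zero. Their free coordinates come after time $T-n$. Apply (5) with an index $j$ such that $|\beta_j|=\rho$. Since $\rho^q\le1/3$, the vectors $\eta_T$ of any two of these paths differ by at least $c\rho^{qr}$.

We have $L_T(u)=\prod_z(1-u/z)$, where the product is over the roots with multiplicity. If the roots for two paths can be paired within distance $2\Delta$, their coefficients therefore differ by at most $C\Delta$. So do their vectors $\eta_T$. Since $\Delta\le3^{-r}\rho^{qr}$, this is impossible for $n\ge C$.

Choose a maximal $\Delta$-separated subset $E$ of the roots of these $2^r$ polynomials. Rounding each root to a nearest point of $E$ maps the paths injectively into $E^K$. Hence $2^{r/K}\le\#E\le K2^r$. Cover $\mathcal Z$ by at most $C$ sets of diameter at most $r_0/4$. One of them contains points $\zeta_1,\dots,\zeta_d$ of $E$, with

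$$
c\,2^{r/K}\le d\le K2^r .
$$

Put $\Pi_i=\prod_{k\ne i}|\zeta_i-\zeta_k|$. Label the points so that $\Pi_1=\min_i\Pi_i$, and set $\zeta=\zeta_1$.

**Step 3: interpolation.** Let $h$ be any history of length $T-n$. In a path that produces $\zeta_i$, replace the first $T-n$ coordinates by $h$. This changes $\eta_T$ by at most $C\rho^{n-1}$, so the new polynomial has modulus at most $C\rho^{n-1}$ at $\zeta_i$. It therefore has a root $z_i$ with

$$
|z_i-\zeta_i|\le C\rho^{(n-1)/K}\le C3^{-r}\Delta\le\min\Big(\frac{\Delta}{4d},\frac{r_0}4\Big)
$$

for $n\ge C$.

Define the Lagrange weights $l_i=\prod_{k\ne i}(\zeta-z_k)/(z_i-z_k)$. The denominator of $l_i$ has modulus at least $(1-\frac1{2d})^{d-1}\Pi_i\ge\Pi_i/2$. Its numerator has modulus at most $(1+\frac1{4d})^{d-1}\Pi_1\le2\Pi_1$. For $i\ne1$, this last bound uses $|\zeta-z_1|\le\Delta\le|\zeta-\zeta_i|$. By the choice of $\zeta$, we get $|l_i|\le4$.

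Partial fractions give

$$
\frac1{u-\zeta}-\sum_{i=1}^d\frac{l_i}{u-z_i}=\frac1{u-\zeta}\prod_{i=1}^d\frac{\zeta-z_i}{u-z_i}.
$$

For $u>0$, we have $|\zeta-z_i|\le r_0/2$ and $|u-z_i|\ge r_0$. The right-hand side thus has modulus at most $2^{-d}/r_0\le\exp(-e^{cn})$.

On the event that the history is $h$, define $\phi$ as the combination, with weights $l_i$, of the statistics from Step 1 for $z_1,\dots,z_d$. Then $|\phi|\le4d\,e^{Cn}$, which is of the required order. ∎

From now on, $\epsilon$ and $\tau$ are as in Proposition 3. We set $m=\lfloor\epsilon T\rfloor$, $t_1=T-2m$ and $b_t=e^{\eta_{1,t}(\theta)}Y_{0,t}$. Under $\vartheta_0=(\theta_0,a)$,

$$
\mathbb E(Y_{1,t}-ub_t\mid\mathcal F_{t-1})=O(\delta),\qquad\delta=|\theta-\theta_0|. \tag{6}
$$

**Lemma 4.** *For every trial value $\theta$ and every design, there are a non-random $\zeta\in\mathcal Z$ and a statistic $W$ such that, under every $\vartheta_0$ and with $w=1/(u-\zeta)$,*

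$$
|\mathbb E(W\mid\mathcal F_{t_1})-w|\le C(\delta+\tau),\qquad
\mathbb E(|W-w|^2\mid\mathcal F_{t_1})\le C(\epsilon+\delta)^2 .
$$

*Proof.* Take $\zeta$ and $\phi$ from Lemma 3, with $n=\lfloor c_1\epsilon^3T\rfloor$ and a small constant $c_1$ chosen below. Since $\epsilon^3T\ge1/\epsilon$, we have $C\le n\le m$ when $\epsilon$ is small.

Let $\xi=\exp(-\frac{\mathrm i}2\arg(-\zeta))$. As $|\arg(-\zeta)|\le\pi-c$, both $\xi$ and $-\xi\zeta$ have real part at least $c$. Define $R_{t_1}=1$ and, for $t_1<t\le T-m$,

$$
R_t=R_{t-1}\{1-\epsilon^2\xi(Y_{1,t}-\zeta b_t)\}.
$$

For small $\epsilon$, the factor in braces has modulus at most $1-c\epsilon^2$ when $Y_t\le1$, and it equals one otherwise. Hence, under any parameter,

$$
\mathbb E(|R_t|^2\mid\mathcal F_{t_1})^{1/2}\le e^{-c\epsilon^2(t-t_1)}. \tag{7}
$$

Set $W=\epsilon^2\xi\sum_{t_1<t\le T-m}R_{t-1}b_t+R_{T-m}\phi$. Summing the increments of $R_t$ shows that

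$$
W-w=\epsilon^2\xi w\sum_{t_1<t\le T-m}R_{t-1}(ub_t-Y_{1,t})+R_{T-m}(\phi-w).
$$

We work conditionally on $\mathcal F_{t_1}$. By (6) and (7), the first term is the sum of a martingale with $L^2$ norm at most $C\epsilon$ and a drift with $L^2$ norm at most $C\delta$.

For the second term, choose $c_1$ so small that (7) gives

$$
ne^{Cn}\|R_{T-m}\|_2\le e^{-c\epsilon^3T}\le C\epsilon.
$$

This bounds its $L^2$ norm by $C\epsilon$. The conditional laws of the last $n$ observations under $(\theta,a)$ and $(\theta_0,a)$ differ by at most $Cn\delta$ in total variation. Thus

$$
|\mathbb E(\phi\mid\mathcal F_{T-n})-w|\le\tau+Cne^{Cn}\delta.
$$

Since $R_{T-m}$ is $\mathcal F_{T-n}$-measurable, the second term has mean $O(\tau+\delta)$. ∎

### Proof of Proposition 3

**A pilot estimate.** Let $\tilde u=e^{\tilde a}$ be the projection of $\sum_{t\le m}Y_{1,t}/\sum_{t\le m}b_t$ on $[e^{-M},e^M]$, with $\tilde u=1$ if the denominator vanishes. By (6),

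$$\Big\|\sum_{t\le m}(Y_{1,t}-ub_t)\Big\|_2\le C(\sqrt m+m\delta).$$

Since $\mathbb E(b_t\mid\mathcal F_{t-1})\ge c$, Chebyshev's inequality gives $\mathbb P(\sum_{t\le m}b_t<cm)\le C/m$. The bounded, $\mathcal F_m$-measurable variable $\tilde\delta=\delta+|\tilde a-a|$ therefore satisfies

$$
\|\tilde\delta\|_2\le C\{\delta+(\epsilon T)^{-1/2}\}\le C(\delta+\epsilon). \tag{8}
$$

Set $\tilde I(\theta)=I(\theta,\tilde a)$. Lemma 2 and (8) give the assertions about $\tilde I(\theta)$.

**The score of the middle block.** In the rest of this proof, sums over $t$ run over $m<t\le t_1$ and sums over $j$ run over $1\le j\le K$. Let $\ell^\circ$, $J^\circ$ and $I^\circ$ be defined as $\ell$, $J$ and $I$, using only these times. Then $J^\circ=J+O(\epsilon T)$ and $I^\circ=I+O(\epsilon T)$. As in Lemma 2, $\mu=J^\circ_{\theta a}/J^\circ_{aa}$ is bounded and $C$-Lipschitz in $\vartheta$.

At any parameter $\vartheta$, put

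$$
g_t(k)=\nabla_\theta\log\pi_{k,t}-\mu\,\partial_a\log\pi_{k,t},\qquad
S=\sum_tg_t(Y_t),\qquad
Z_{j,t}=\frac1{\pi_{j,t}}\sum_{k\ge j}\pi_{k,t}g_t(k).
$$

Then $\mathbb E(S\,\partial_a\ell^\circ)=0$ and $\mathbb E(S\,\nabla_\theta\ell^{\circ\top})=\mathbb E(SS^\top)=I^\circ$. Since $\sum_k\pi_{k,t}g_t(k)=0$, summation by parts gives

$$
g_t(Y_t)=\sum_jZ_{j,t}\big(Y_{j,t}-ue^{\eta_{j,t}}Y_{j-1,t}\big), \tag{9}
$$

$$
\mathbb E\big(g_t(Y_t)\nabla_\vartheta\log\pi_{Y_t,t}^\top\mid\mathcal F_{t-1}\big)=\sum_j\pi_{j,t}Z_{j,t}\nabla_\vartheta(a+\eta_{j,t})^\top.
$$

Consequently,

$$
\mathbb E\sum_{t,j}\pi_{j,t}Z_{j,t}=0,\qquad
\mathbb E\sum_{t,j}\pi_{j,t}Z_{j,t}\nabla_\theta\eta_{j,t}^\top=I^\circ. \tag{10}
$$

**Definition of $\psi$.** Let $\tilde Z_{j,t}=Z_{j,t}(\theta,\tilde a)$. These vectors are predictable and bounded, and $|\tilde Z_{j,t}-Z_{j,t}(\vartheta_0)|\le C\tilde\delta$. With $\zeta$ and $W$ from Lemma 4, set

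$$
A=\sum_{t,j}\tilde Z_{j,t}Y_{j,t},\qquad B=\sum_{t,j}\tilde Z_{j,t}e^{\eta_{j,t}(\theta)}Y_{j-1,t},
$$

$$
\psi(\theta)=\mathrm{Re}\big[(\tilde u-\zeta)\{W(A-\zeta B)-B\}\big].
$$

This statistic does not involve $\vartheta_0$. Write $V=A-uB$. Since $w(A-\zeta B)-B=wV$,

$$
\psi(\theta)=V+(\tilde u-u)(\mathrm{Re}\,w)V+\mathrm{Re}\big[(\tilde u-\zeta)(W-w)(A-\zeta B)\big]. \tag{11}
$$

**The first two terms.** Decompose $V=V_1+V_2$, where

$$
V_1=\sum_{t,j}\tilde Z_{j,t}\big(Y_{j,t}-ue^{\eta_{j,t}(\theta_0)}Y_{j-1,t}\big),\qquad
V_2=\sum_{t,j}\tilde Z_{j,t}\,u\big(e^{\eta_{j,t}(\theta_0)}-e^{\eta_{j,t}(\theta)}\big)Y_{j-1,t}.
$$

The sum $V_1$ is a martingale. With $S=S(\vartheta_0)$, equation (9) gives

$$
\mathbb E(V_1\mid\mathcal F_m)=0,\qquad
\mathbb E(|V_1|^2\mid\mathcal F_m)\le CT,\qquad
\mathbb E(|V_1-S|^2\mid\mathcal F_m)\le CT\tilde\delta^2.
$$

Also $|V_2|\le CT\delta$. By Taylor's formula and (10),

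$$\mathbb EV_2=I^\circ(\vartheta_0)(\theta_0-\theta)+O(T\delta\,\mathbb E\tilde\delta).$$

In view of (8), the sum of the first two terms of (11) has mean $I(\vartheta_0)(\theta_0-\theta)+O(T(\epsilon+\delta)\delta)$. Its $L^2$ distance from $S$ is at most $C(\epsilon\sqrt T+T\delta)$.

**The third term.** We have $B=B_0+O(T\tilde\delta)$, where

$$B_0=\sum_{t,j}Z_{j,t}(\vartheta_0)e^{\eta_{j,t}(\theta_0)}Y_{j-1,t}.$$

The sum $B_0$ has bounded differences and is centred by (10). Lemma 1 gives $\|B_0\|_2\le C\sqrt T$. Since $A-\zeta B=V+(u-\zeta)B$,

$$
\|A-\zeta B\|_2\le C\big(\sqrt{T/\epsilon}+T\delta\big)\le CT(\epsilon+\delta).
$$

Condition on $\mathcal F_{t_1}$ and apply Lemma 4. The third term of (11) has mean $O(T(\epsilon+\delta)(\delta+\tau))$. Its $L^2$ norm is at most

$$
C(\epsilon+\delta)\big(\sqrt{T/\epsilon}+T\delta\big)\le C(\sqrt{\epsilon T}+T\delta).
$$

This proves (3) and (4). ∎

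### Linear independence of the path probabilities

For real functions $f$ on $\{0,\dots,K\}^T$, define

$$
\sigma_T(\theta)=\min_{\max|f|=1}\int_{\mathcal A}|\mathbb E_{\theta,a}f|\,da .
$$

**Lemma 5.** *Under INI, $\int_\Theta\log^+(1/\sigma_T(\theta))\,d\theta\le e^{CT}$ for every $T\ge1$.*

*Proof.* Consider all histories $h=(y_1,\dots,y_t)$ of length $0\le t<T$. Their number $H$ satisfies $T\le H\le(K+1)^T$. Let $L_h$ be the polynomial $L_{t+1}$ that follows $h$. With $\mathrm{Res}$ denoting the resultant, put

$$
\varpi=\min\Big(1,\ \min_{h\ne h'}|\mathrm{Res}(L_h,L_{h'})|\Big).
$$

**Step 1: $\sigma_T\ge(\varpi/C)^{TH}$.** We may assume $\varpi>0$. Every $f$ can be written as

$$
f=f_*+\sum_h\sum_{k<K}f_{h,k}\mathbb 1\{\text{the path begins with }(h,k)\}.
$$

Let $D=\prod_hL_h$. By (2), $F(u)=D(u)\,\mathbb E_{\theta,a}f$ is a polynomial of degree at most $KH$, of the form

$$
F=f_*D+\sum_hq_hD_h .
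$$

Here $q_h(u)=\sum_{k<K}f_{h,k}e^{\lambda_{k,t+1}}u^k$. The polynomial $D_h$ is the product of three factors: a constant in $[C^{-T},C^T]$, the monomial $u^{y_1+\dots+y_t}$, and all $L_{h'}$ such that $h'$ is not a prefix of $h$. A history counts as a prefix of itself.

Let $F_t$ be the same expression restricted to histories of length at most $t$. Thus $F_{T-1}=F$ and $F_{-1}=f_*D$. If $h$ has length $t$, it is a prefix of no other history appearing in $F_t$. Therefore

$$
F_t\equiv q_hD_h\pmod{L_h}.
$$

Equip $\mathbb R[u]/(L_h)$ with the basis $1,u,\dots,u^{K-1}$. Multiplication by $u$ has a bounded matrix with a bounded inverse. For $h'\ne h$, multiplication by $L_{h'}$ has a bounded matrix whose determinant has modulus at least $c\varpi$. Its inverse has norm at most $C/\varpi$.

Write $\|\cdot\|$ for the sum of the absolute coefficients of a polynomial. Since $\deg q_h<K$ and $\|D_h\|\le C^H$, we obtain successively

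$$
\|q_h\|\le(C/\varpi)^H\|F_t\|,\qquad\|F_{t-1}\|\le(C/\varpi)^H\|F_t\|.
$$

Descending in $t$ and using $f_*=F_{-1}(0)$ gives $\max|f|\le(C/\varpi)^{TH}\|F\|$. Expansion in the Legendre polynomials of $[e^{-M},e^M]$ gives $\|F\|\le C^H\int|F|\,du$ on that interval, where also $D\le C^H$. The claim follows.

**Step 2: each resultant is not too small at some point.** Fix $h\ne h'$, and allow $\theta$ to leave $\Theta$. Take $\omega=0$ and $\beta_1=\dots=\beta_K=\beta\in[-\frac12,\frac12]$, with $|\gamma|\le1$ and $|\alpha_k|\le K$. All coordinates of $\eta_{t+1}$ then equal

$$
s_h=\sum_{r=0}^t\beta^r(\gamma^\top x_{t-r}+\alpha_{y_{t-r}}).
$$

The roots of $L_h$ have modulus $e^{-s_h}$, so $|\mathrm{Res}(L_h,L_{h'})|\ge c|s_h-s_{h'}|^{K^2}$.

First choose $\gamma=0$, $\alpha_k=k$ and $\beta=1/(K+1)$. Then $s_h$ has digits $y_t,y_{t-1},\dots,y_0$ in base $K+1$. Either $|s_h-s_{h'}|\ge(K+1)^{-T}$, or the two histories have different lengths and $y_0=0$.

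In the second case, INI gives $|x_0|\ge\kappa$. Choose instead $\alpha=0$ and $\gamma=x_0/|x_0|$. Then $s_h-s_{h'}$ is a polynomial in $\beta$ of degree less than $T$ with leading coefficient $\pm|x_0|$. By Chebyshev's extremal property, its modulus is at least $\kappa4^{-T}$ somewhere on $[-\frac12,\frac12]$.

In both cases, $|\mathrm{Res}(L_h,L_{h'})|\ge e^{-CT}$ at some point of a fixed compact set $\mathcal C$.

**Step 3: integration.** By (5), the resultants are holomorphic in $\theta$ and bounded by $C$ on a fixed product of open discs containing $\Theta\cup\mathcal C$. Any function $R$ that is holomorphic there with $|R|\le1$ satisfies

$$
\int_\Theta\log\frac1{|R(\theta)|}\,d\theta\le C\log\frac1{|R(z)|},\qquad z\in\mathcal C. \tag{12}
$$

To see this in one variable, rescale to the unit disc and factor $R$ into a Blaschke product and a zero-free function bounded by one. Harnack's inequality handles the zero-free factor. For a Blaschke factor with zero $z_0$, the integral in (12) is at most $C(1-|z_0|)$, while the logarithm on the right is at least $c(1-|z_0|)$. Summing over the factors proves the one-variable case. Applying it to one coordinate at a time proves (12).

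Apply (12) to the normalized resultants and sum over the pairs of histories. By Step 2, $\int_\Theta\log(1/\varpi)\le CTH^2$. Step 1 then gives $\int_\Theta\log^+(1/\sigma_T)\le CT^2H^3\le e^{CT}$. ∎

**Lemma 6.** *Let $G$ have density at least $g>0$ on $\mathcal A$. If $\theta\in\Theta$ and $|\theta-\theta_0|\le cg\,\sigma_T(\theta_0)/T$, then $\theta\in\Theta_T(\theta_0,G)$.*

*Proof.* We may assume $\sigma_T(\theta_0)>0$. With $\delta=|\theta-\theta_0|$, we have $|\mathbb E_{\theta,a}f-\mathbb E_{\theta_0,a}f|\le CT\delta\max|f|$. Since $g\le1/(2M)$, it follows that $\sigma_T(\theta)\ge\sigma_T(\theta_0)/2$.

The linear form

$$
(a\mapsto\mathbb E_{\theta,a}f)\ \longmapsto\ Q_{\theta_0,G}f-Q_{\theta,G}f
$$

is thus well defined on a subspace of $L^1(\mathcal A)$. Its norm is at most $CT\delta/\sigma_T(\theta_0)\le g$. By the Hahn–Banach theorem, it is represented by a function $\chi$ with $|\chi|\le g$. Taking $f=1$ gives $\int\chi=0$. Hence $G'(da)=G(da)+\chi(a)\,da$ is a probability distribution, and $Q_{\theta,G'}=Q_{\theta_0,G}$. ∎

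### Proof of Proposition 1

**Point 1.** Suppose that $Q_{\theta,G'}=Q_{\theta_0,G}$, and let $\delta=|\theta-\theta_0|$. Fix a small constant $\epsilon$. By Lemma 2, for $T\ge C$ the one-site estimator of $\theta$ is within $\epsilon/2$ of $\theta_0$ with probability greater than $1/2$ under this common law. The same holds with $\theta$ in place of $\theta_0$. Hence $\delta\le\epsilon$.

Integrate (3) twice for the statistic $\psi(\theta)$: under $(\theta,a)$ with respect to $G'$, and under $(\theta_0,a)$ with respect to $G$. The two expectations are equal. Therefore

$$
cT\delta\le\Big|\int I(\theta_0,a)\,G(da)\,(\theta_0-\theta)\Big|\le CT(\epsilon\delta+\tau).
$$

For $\epsilon$ small enough, $\delta\le C\tau$. This proves the claim.

**Point 2.** By Lemma 5, $\sum_{T\ge1}e^{-2CT}\log^+(1/\sigma_T)$ is integrable on $\Theta$. For almost every interior point $\theta_0$, there is thus a constant $C''$ such that $\sigma_T(\theta_0)\ge\exp(-C''e^{2CT})$ for all $T$. The positivity of $\sigma_T(\theta_0)$ excludes nonzero moment functions, and Lemma 6 gives the ball. ∎

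### Proof of Proposition 2

**Points 1 and 2.** Let $C\log\log N\le T\le N$, with $C$ and $N$ large. Then $\epsilon$ is small, $\epsilon^4T\ge1$ and $\epsilon\ge N^{-1/4}$. Also $\epsilon^3T=\epsilon^{-1}\log\log N$, so $\tau\le N^{-2}$.

Consider a deterministic $\theta\in\Theta$ and a group $\mathcal G$ of $\nu$ sites. With $\delta=|\theta-\theta_0|$,

$$
U_{\mathcal G}(\theta)-\theta_0=\Big(\sum_{i\in\mathcal G}\tilde I_i\Big)^{-1}\Big(\sum_{i\in\mathcal G}S_i+\mathcal R\Big),
$$

where

$$
\mathcal R=\sum_i(\psi_i-S_i-\mathbb E\psi_i)+\sum_i\{\mathbb E\psi_i-I_i(\theta_0-\theta)\}+\sum_i(I_i-\tilde I_i)(\theta_0-\theta)
$$

and $I_i$ stands for the matrix $I_i(\theta_0,a_i)$. The terms of the first sum are independent and centred. Proposition 3 gives

$$
\frac{\mathbb E|\mathcal R|}{\nu T}\le C\Big\{\sqrt{\frac{\epsilon}{\nu T}}+(\nu^{-1/2}+\epsilon+\delta)\delta+\tau\Big\}. \tag{13}
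$$

Recall that $\sum\tilde I_i\succeq c\nu T\,\mathrm{Id}_p$ and $\mathbb E|\sum S_i|\le C\sqrt{\nu T}$. We can therefore fix $k_0$ and $\delta_*>0$ such that, for $\nu\ge2^{k_0}$ and $\delta\le\delta_*$,

$$
\mathbb E|U_{\mathcal G}(\theta)-\theta_0|\le\delta/4+C\{(\nu T)^{-1/2}+\tau\}. \tag{14}
$$

Put $\delta_k=|\theta^{[k]}-\theta_0|$ and

$$v_k=\mathbb E\big(\delta_k\,\mathbb 1\{\delta_j\le\delta_*\text{ for }k_0\le j<k\}\big).$$

By Lemma 2, $v_{k_0}\to0$. Each step uses new sites, and projection on $\Theta$ does not increase the error. Iterating (14) gives

$$
v_k\le4^{k_0-k}v_{k_0}+C\{(2^kT)^{-1/2}+\tau\}.
$$

The probability that some $\delta_k$ exceeds $\delta_*$ is thus at most

$$
\delta_*^{-1}\sum_{k=k_0}^{k_1}v_k\le C(v_{k_0}+T^{-1/2}+\tau\log N)\to0.
$$

Since $2^{k_1}\ge\epsilon N/4$ and $4^{-k_1}\le CN^{-3/2}$, we conclude that $\delta_{k_1}=O_{\mathbb P}((\epsilon NT)^{-1/2})$. In particular, $\delta_{k_1}=O_{\mathbb P}(\epsilon)$.

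Apply (13) and (4) to $\mathcal G_*$, conditionally on $\theta^{[k_1]}$. This group omits at most $\epsilon N$ sites, so

$$
\hat\theta-\theta_0=\hat{\mathcal I}^{-1}\Big\{\sum_{i\in\mathcal G_*}S_i+O_{\mathbb P}(\sqrt{\epsilon NT})\Big\},\qquad
\hat{\mathcal I}=\mathcal I+O_{\mathbb P}(\epsilon NT).
$$

Both matrices have eigenvalues of order $NT$, which proves point 1.

In point 2, $\epsilon\to0$. The $S_i$ are independent and centred, and their sum has covariance $\mathcal I+O(\epsilon NT)$. Burkholder's inequality gives $\mathbb E|S_i|^4\le CT^2$. Lyapunov's central limit theorem completes the proof.

**Point 3.** Let $G$ be uniform on $\mathcal A$, and choose $c$ so that the bound $e^{CT}$ in Lemma 5 is at most $(\log N)^{1/4}$. Average over the ball with the same centre as $\mathcal V$ and half its radius. This gives a point $\theta_N$ of that ball such that

$$
\sum_{i=1}^N\log^+\big(1/\sigma^{(i)}_T(\theta_N)\big)\le C_{\mathcal V}N(\log N)^{1/4}, \tag{15}
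$$

where $\sigma_T^{(i)}$ refers to the design of site $i$. For large $N$, choose $\theta_N'\in\mathcal V$ at distance $2r_N$ from $\theta_N$.

Under the first hypothesis, the parameter is $\theta_N$ and the effects are independent with law $G$. Under the second, the parameter is $\theta_N'$ and the effects are independent with laws $G_i'$, chosen as follows.

If $\sigma_T^{(i)}(\theta_N)\ge N^{-1/3}$, Lemma 6 provides a law $G_i'$ for which site $i$ has the same distribution under both hypotheses. By (15), at most $3C_{\mathcal V}N(\log N)^{-3/4}$ sites fail this condition. For these sites, take $G_i'=G$. By convexity and Lemma 2, each contributes at most $CTr_N^2$ to the Kullback–Leibler divergence.

The total divergence is at most $CC_{\mathcal V}T(\log N)^{-1/4}$, which tends to zero. So does the total variation distance. The events $\{|\check\theta-\theta_N|<r_N\}$ and $\{|\check\theta-\theta_N'|<r_N\}$ are disjoint. Every estimator therefore has error at least $r_N$ with probability at least $1/2-o(1)$ under one of the hypotheses. This probability is an average over the effects, so the bound also holds for the supremum.

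If the sites share one design, (15) gives $\sigma_T(\theta_N)\ge\exp(-C_{\mathcal V}(\log N)^{1/4})$. For $r_N=\exp(-\sqrt{\log N})$ and large $N$, Lemma 6 then applies to every site. The two hypotheses give exactly the same law for the data, and the conclusion follows. ∎
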